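\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PF}{\mathsf{PF}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Many Alternatives Must Be Considered?\\ The Query Complexity of Fair Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier is \emph{$\gamma$-disqualified}, in the sense of Rothblum and Yona, if some alternative gains enough in fairness to justify what it loses in accuracy. They showed that the most accurate classifier that is not disqualified can be found, up to a slack of $\eps$, with $O(1/\eps)$ queries to the Pareto frontier of the class. We reduce this to $O(1/\sqrt{\eps})$ queries and prove that the new bound is optimal. For the squared loss we find a sharp threshold $\gamma^\star\le 1$. One query suffices when $\gamma\ge\gamma^\star$, while for every $0<\gamma<\gamma^\star$ even a randomized algorithm that can solve arbitrary convex programs over the class needs $\Omega(1/\sqrt\eps)$ queries. We also show that, under the scaling used for this loss, the slack costs only $O(\eps)$ in accuracy. Finally, we solve the problem for $k$ overlapping groups, where $\Theta(k^2/\sqrt\eps)$ convex programs are necessary and sufficient.
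\end{abstract}

\section{Introduction}

Whether a disparity between two groups can be defended depends on what else the decision maker could have done. Rothblum and Yona \cite{RY} made this principle into a requirement for supervised learning. An alternative $h'$ \emph{disqualifies} a classifier $h$ if the fairness gained by moving to $h'$ exceeds the accuracy lost, once a \emph{scaling function} $f_\gamma$ has converted the latter into units of fairness. The parameter $\gamma$ sets the rate of exchange. \emph{Fair risk minimization} is the problem of finding the most accurate classifier that no alternative disqualifies.

The algorithmic result of \cite{RY} (their Theorem 4) reduces this problem to queries of the form ``what is the most accurate mixture of classifiers in $\cH$ with imbalance at most $t$?'' It makes about $2/\eps$ such queries and compares all pairs of answers. Each query is a full run of a constrained learning algorithm, so the number of queries is the main cost. How many are really needed?

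Two simple cases suggest that the answer might be very small. The Pareto frontier of a class of mixtures is convex, so if $f_\gamma$ is linear, the strongest challenger to a given classifier can be located by binary search. And for the squared loss with $\gamma=1$, the Bayes optimal predictor has no successful challenger at all \cite[Theorem 1]{RY}. The scaling function for the squared loss, however, is a square root. The boundary between harmless and disqualifying alternatives is then a parabola that bends the same way as the frontier. When $\gamma$ is small enough, the two curves can run side by side, and a challenger can lie anywhere along them. We show that this costs $\Theta(1/\sqrt\eps)$ queries, and we determine the values of $\gamma$ for which it can happen.

\subsection{Related work}

\paragraph{Less discriminatory alternatives.} The closest work is \cite{RY}. The definitions are theirs, as is the idea of testing points of a discretized frontier against one another. We know of no later improvement of their reduction, and of no earlier lower bound for the problem. Auerbach et al.\ \cite{ALOT} test statistically whether a given algorithm can be made fairer without losing accuracy, and Laufer, Raghavan and Barocas \cite{LRB} study how to define and search for less discriminatory alternatives. Agarwal et al.\ \cite{ABDLW} minimize error under a \emph{prescribed} bound on disparity, which corresponds to a single query in our model.

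\paragraph{Approximating convex curves.} The rate $1/\sqrt\eps$ is classical for \emph{sandwich algorithms}, which enclose a convex curve between two polygons \cite{BHR,Rote}; see \cite{DDY} for their use on Pareto curves. Siem, den Hertog and Hoffmann \cite{SHH} obtain this rate from function values alone, under conditions on the derivatives. Our upper bound uses the sandwich idea. Our oracle gives no derivatives and the frontier may be arbitrarily steep, so we prove the version that we need. Lower bounds for approximating a whole curve do not carry over to fair risk minimization, which asks for one point and is sometimes exponentially easier. Our lower bound uses the familiar device of hiding one of many small caps on a convex body (see, e.g., \cite{GR}). The work lies in making every cap decisive for fairness, for all $\gamma$ below the threshold.

\subsection{Our contributions}

\begin{enumerate}
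\item \textbf{A faster reduction.} For every non-decreasing scaling function, we solve fair risk minimization with $O(1/\sqrt\eps)$ queries and $O(\eps^{-1}\log(1/\eps))$ further steps (Theorem~\ref{thm:upper}). The corresponding bounds in \cite{RY} are $O(1/\eps)$ and $O(1/\eps^2)$. For convex scaling functions, $O(\log^2(1/\eps))$ queries suffice.

\item \textbf{A matching lower bound and a sharp threshold.} For the squared loss, the most accurate member of \emph{any} convex class is fair once $\gamma$ reaches an explicit value $\gamma^\star\in(1/2,1]$ (Theorem~\ref{thm:threshold}). This extends \cite[Theorem 1]{RY} and gives its optimal constant. Below $\gamma^\star$, $\Omega(1/\sqrt\eps)$ queries are necessary (Theorem~\ref{thm:lower}).

\item \textbf{Closing the accuracy gap.} The reduction of \cite{RY} competes only with classifiers that meet a stricter fairness requirement than its own output, and the resulting loss of accuracy is left unbounded there. For square-root scaling and any convex benchmark, we show that it is $O(\eps)$ (Theorem~\ref{thm:gap}).

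\item \textbf{Many groups.} A multi-group definition is proposed in \cite{RY} without an algorithm. For $k$ overlapping groups and concave scaling, we give an algorithm that solves $O(k^2/\sqrt\eps)$ convex programs, and we prove that this is optimal (Theorem~\ref{thm:multi}).
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:defs} recalls the framework. Section~\ref{sec:scaling} identifies the threshold, Section~\ref{sec:erm} states the results on fair risk minimization, and Section~\ref{sec:discussion} discusses their scope. The proofs are in the appendix.

\section{Disqualification}\label{sec:defs}

\paragraph{Setup.} Classifiers take values in $[0,1]$, labels $y$ are binary, and expectations are over a fixed dataset $D$. Let $\cH$ be a compact class of classifiers and $K=\Delta(\cH)$ its convex hull. For disjoint groups $S$ and $T$, let $\eta_S=\Pr[S,\,y=1]>0$, let $\eta_T=\Pr[T,\,y=1]>0$, and let $\eta=\min\{\eta_S,\eta_T\}$. The \emph{imbalance} of $h$ is the linear function
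\[
I(h)=\E[h\mid y=1,T]-\E[h\mid y=1,S]\in[-1,1].
\]
The loss $L:K\to[0,1]$ is continuous and convex. This covers both losses studied in \cite{RY}, the squared loss and the expected 0/1 loss. Our upper bounds also apply if mixtures are read as lotteries, whose loss and imbalance are the averages of those of their members.

\paragraph{Approximate fairness.} Fix a non-decreasing scaling function $f=f_\gamma:[0,\infty)\to[0,\infty)$. For a slack $\alpha\ge0$, write
\[
g_\alpha(u)=\alpha+f(\max\{0,u+\alpha\}).
\]

\begin{definition}[\cite{RY}]
A classifier $h'$ \emph{$(\alpha,\gamma)$-disqualifies} a classifier $h$ with $I(h)>0$ if
\[
I(h)-I(h')>g_\alpha\big(L(h')-L(h)\big).
\]
If $I(h)<0$, the same condition is used with $-I$ in place of $I$. A balanced classifier, with $I(h)=0$, is never disqualified. We call $h$ \emph{$(\alpha,\gamma)$-fair} w.r.t.\ a benchmark class if no member of the class $(\alpha,\gamma)$-disqualifies it, and \emph{$\gamma$-fair} if this holds with $\alpha=0$.
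\end{definition}

The benchmark is $K$ unless we say otherwise; Section~\ref{sec:discussion} returns to this choice. We write $\OPT_\alpha$ for the infimum of $L$ over the $(\alpha,\gamma)$-fair members of $K$.

\paragraph{Queries.} A \emph{frontier query} $\PF(t)$ returns a minimizer of $L$ over $\{h\in K:I(h)\le t\}$, with its loss and imbalance, or reports that this set is empty. The query $\PF(1)$ returns a most accurate classifier $h_1$. After this query we name the groups so that $I(h_1)\ge0$, which fixes the direction of all later queries.

A \emph{convex query} specifies a lower semicontinuous convex function $F$, with values in $(-\infty,\infty]$, and returns a minimizer of $F$ over $K$ or reports that $F\equiv\infty$ on $K$. Frontier queries, cost-sensitive learning, and learning with a convex fairness penalty are all convex queries.

\section{Sharpening the scaling function}\label{sec:scaling}

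For the squared loss, \cite{RY} choose
\begin{equation}\label{eq:sqrt}
f_\gamma(u)=\sqrt{2\gamma u/\eta}
\end{equation}
and prove that the Bayes optimal predictor is $1$-fair. The exact point at which accuracy guarantees fairness turns out to be
\[
\gamma^\star=\frac{\eta}{2}\left(\frac1{\eta_S}+\frac1{\eta_T}\right)\in\left(\tfrac12,1\right].
\]

\begin{theorem}\label{thm:threshold}
Let $L$ be the squared loss, on a dataset or a distribution, and let $f_\gamma$ be given by \eqref{eq:sqrt}.
\begin{enumerate}[(i)]
\item For every convex class $K$ and every $\gamma\ge\gamma^\star$, a minimizer of $L$ over $K$ is $\gamma$-fair w.r.t.\ $K$.
\item For all $\eta_S,\eta_T>0$ with $\eta_S+\eta_T<1$ and every $\gamma<\gamma^\star$, there is a distribution with these masses whose Bayes optimal predictor is $\gamma$-disqualified by some classifier.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:threshold}, applies the standard Pythagorean inequality for least squares over a convex set (see, e.g., \cite{LRS}). As an illustration, $\eta_S=0.03$ and $\eta_T=0.2$ give $\gamma^\star=0.575$. For $\gamma\ge\gamma^\star$, the single query $\PF(1)$ solves fair risk minimization exactly.

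\section{Fair risk minimization}\label{sec:erm}

Throughout this section, $\gamma>0$ and $0<\eps\le\min\{\alpha,1/2\}$.

\subsection{An optimal reduction}

\begin{theorem}\label{thm:upper}
For every non-decreasing scaling function, a deterministic algorithm finds $\hat h\in\Delta(\cH)$ such that
\begin{enumerate}[(i)]
\item $\hat h$ is $(\alpha,\gamma)$-fair w.r.t.\ $\Delta(\cH)$, and hence w.r.t.\ $\cH$;
\item $L(\hat h)\le\OPT_{\alpha-\eps}$.
\end{enumerate}
It makes $O(1/\sqrt\eps)$ frontier queries and uses $O(\eps^{-1}\log(1/\eps))$ arithmetic operations and evaluations of $f_\gamma$. If $f_\gamma$ is convex, $O(\log^2(1/\eps))$ queries suffice. The implied constants are absolute.
\end{theorem}

Appendix~\ref{app:upper} contains the proof. The algorithm refines its picture of the frontier only where the frontier bends, interpolates elsewhere, and runs the disqualification tests on the interpolated curve. It then returns a true frontier point at the selected imbalance, which is why (ii) has no additive error.

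Guarantee (ii) refers to $\OPT_{\alpha-\eps}$, whereas the natural target is $\OPT_\alpha$. It is remarked in \cite{RY} that these may be far apart when the frontier is steep. For the scaling \eqref{eq:sqrt} and the benchmark $\Delta(\cH)$, they are always close.

\begin{theorem}\label{thm:gap}
Let $f_\gamma$ be given by \eqref{eq:sqrt}. For every $\cH$ and all $0\le\beta\le\alpha$,
\[
\OPT_\alpha\le\OPT_\beta\le\OPT_\alpha+(1+2\eta/\gamma)(\alpha-\beta).
\]
In particular, the $(\alpha,\gamma)$-fair classifier of Theorem~\ref{thm:upper} has loss at most $\OPT_\alpha+(1+2\eta/\gamma)\eps$.
\end{theorem}

Intuitively, a disqualifying alternative must be cheap in accuracy, so by convexity the frontier cannot be steep at a disqualified point. Appendix~\ref{app:gap} makes this precise. Our next result shows that the number of queries cannot be reduced, even with a stronger oracle and a weaker goal.

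\begin{theorem}\label{thm:lower}
Let $L$ be the squared loss and let $f_\gamma$ be given by \eqref{eq:sqrt}. Fix any dataset with distinct feature vectors and at least one negative example, and any $0<\gamma<\gamma^\star$. There are $c,\alpha_0>0$ such that the following holds whenever $0<\eps\le\alpha\le\alpha_0$. Suppose that, for every compact convex class $\cH$, a randomized algorithm finds with probability at least $2/3$ an $(\alpha,\gamma)$-fair $h\in\cH$ with $L(h)\le\OPT_{\alpha-\eps}+\eps$. Then it makes at least $c/\sqrt\eps$ convex queries in the worst case.
\end{theorem}

In Appendix~\ref{app:lower} we construct an accurate classifier $a$ and $\Omega(1/\sqrt\eps)$ challengers. Each challenger disqualifies $a$, but no mixture of $a$ and averages of two distinct challengers does. These mixtures form the base class. If one challenger is added to it, the algorithm has to notice, and each query can test for at most one.

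\subsection{Many overlapping groups}

Now take $k\ge2$ groups, which may overlap and each of which contains a positive example. Following \cite{RY}, a classifier is $(\alpha,\gamma)$-fair if it is so for every pair of groups, and $\OPT_\alpha$ is defined accordingly. Each pair may have its own scaling function. We assume that $K$ contains a classifier that is $(\alpha-\eps,\gamma)$-fair; any constant classifier will do. A frontier query now specifies an upper bound on the imbalance $I_j$ of each ordered pair $j$.

\begin{theorem}\label{thm:multi}
Consider $k$ groups.
\begin{enumerate}[(i)]
\item Both guarantees of Theorem~\ref{thm:upper} can be achieved with $O(k^2/\sqrt\eps+1/\eps)$ frontier queries. If the scaling functions are concave, they can be achieved with $O(k^2\log(1/\eps)/\sqrt\eps)$ frontier queries, or with $O(k^2/\sqrt\eps)$ convex queries.
\item For the squared loss, the scaling \eqref{eq:sqrt} and every $0<\gamma<1$, there is a dataset with $k$ groups on which the conclusion of Theorem~\ref{thm:lower} holds with the bound $ck^2/\sqrt\eps$. Here $c$ and $\alpha_0$ depend only on $\gamma$.
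\end{enumerate}
\end{theorem}

A grid on the joint frontier has size exponential in $k$. The algorithm (Appendix~\ref{app:multi}) avoids it by fixing the loss of the output. Fairness then becomes one linear constraint per ordered pair, and each constraint can be computed from the frontier of that pair alone. What remains is a search over a single number.

\section{Discussion}\label{sec:discussion}

\paragraph{The choice of benchmark.} The algorithm of \cite{RY} tests its candidates against the frontier of $\Delta(\cH)$, and we have used the same benchmark. Their theorem is phrased w.r.t.\ $\cH$. For convex $\cH$ there is no difference. For other classes some care is needed, because queries to $\Delta(\cH)$ alone need not determine the best classifier that is fair w.r.t.\ $\cH$. Appendix~\ref{app:benchmark} gives an example. It also shows that, for concave scaling, $O(1/\sqrt\eps)$ queries solve this version too, given access to the frontier of lotteries over $\cH$. For the expected 0/1 loss, that is the same oracle.

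\paragraph{Separate slacks.} The appendix of \cite{RY} also treats separate slacks for imbalance and loss, and gives up $\eps$ only in the first. For the scaling \eqref{eq:sqrt} with fixed $\gamma$ and $\eta$, we obtain this finer guarantee with $O(\sqrt{\log(1/\eps)/\eps})$ queries (see the remark in Appendix~\ref{app:algorithm}).

\paragraph{Open questions.} For many groups and frontier queries alone, our bounds differ by a logarithmic factor. We have also not determined how the constant in Theorem~\ref{thm:lower} should behave as $\gamma$ approaches $\gamma^\star$.

\begin{thebibliography}{99}
\bibitem{ABDLW} A.~Agarwal, A.~Beygelzimer, M.~Dud\'ik, J.~Langford and H.~Wallach. A reductions approach to fair classification. ICML, 2018.
\bibitem{ALOT} E.~Auerbach, A.~Liang, K.~Okumura and M.~Tabord-Meehan. Testing the fairness-accuracy improvability of algorithms. arXiv:2405.04816.
\bibitem{BHR} R.~E.~Burkard, H.~W.~Hamacher and G.~Rote. Sandwich approximation of univariate convex functions with an application to separable convex programming. \emph{Naval Research Logistics} 38:911--924, 1991.
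\bibitem{DDY} C.~Daskalakis, I.~Diakonikolas and M.~Yannakakis. How good is the Chord algorithm? SODA, 2010; arXiv:1309.7084.
\bibitem{GR} N.~Goyal and L.~Rademacher. Learning convex bodies is hard. arXiv:0904.1227.
\bibitem{LRB} B.~Laufer, M.~Raghavan and S.~Barocas. What constitutes a less discriminatory algorithm? arXiv:2412.18138.
\bibitem{LRS} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.
\bibitem{Rote} G.~Rote. The convergence rate of the Sandwich algorithm for approximating convex functions. \emph{Computing} 48:337--361, 1992.
\bibitem{RY} G.~N.~Rothblum and G.~Yona. Consider the alternatives: navigating fairness-accuracy tradeoffs via disqualification. arXiv:2110.00813, 2021.
\bibitem{SHH} A.~Y.~D.~Siem, D.~den Hertog and A.~L.~Hoffmann. A method for approximating univariate convex functions using only function value evaluations. CentER Discussion Paper 2007-67, 2007.
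\end{thebibliography}

\appendix

\section{Additional notation}

We write $\ip uv=\E[uv]$ and $\|u\|^2=\ip uu$. Let $S^+$ and $T^+$ be the positive examples of the two groups. Then
\[
I(h)=\ip wh,\qquad w=\frac{\one_{T^+}}{\eta_T}-\frac{\one_{S^+}}{\eta_S},\qquad
\kappa:=\frac1{\|w\|^2}=\Big(\frac1{\eta_S}+\frac1{\eta_T}\Big)^{-1}=\frac{\eta}{2\gamma^\star}.
\]
The frontier is the function $\varphi(t)=\min\{L(h):h\in K,\ I(h)\le t\}$, with $\min\emptyset=\infty$. It is convex, non-increasing, and constant for $t\ge1$. We call $t$ \emph{feasible} if $\varphi(t)<\infty$. By compactness, the feasible levels form a closed half-line on which $\varphi$ is lower semicontinuous. Being convex, $\varphi$ is continuous there.

If $I(h_1)>0$ and $I(h)\le0$, the segment from $h$ to $h_1$ contains a balanced classifier, whose loss is at most $L(h)$ by convexity. We call passing to this classifier \emph{rebalancing} $h$. From Appendix~\ref{app:upper} on, $\beta=\alpha-\eps$.

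\section{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

\emph{(i).} Let $h^\star$ minimize $L$ over $K$, and let $h\in K$. First-order optimality gives $\ip{h^\star-y}{h-h^\star}\ge0$. By the Cauchy--Schwarz inequality,
\[
L(h)-L(h^\star)\ge\|h-h^\star\|^2\ge\kappa\,(I(h^\star)-I(h))^2 .
\]
Thus $|I(h^\star)-I(h)|\le f_{\gamma^\star}(L(h)-L(h^\star))$.

\emph{(ii).} Take a small $\zeta>0$ and three feature values. The first lies in $T$, has mass $\eta_T$, and is always positive. The second lies in $S$, has mass $\eta_S/(1-\zeta)$, and is positive with probability $1-\zeta$. The third is always negative. The Bayes optimal predictor has imbalance $\zeta>0$. Lower its first prediction by $\kappa\zeta/\eta_T$ and raise its second by $\kappa\zeta/\eta_S$. Both stay in $[0,1]$, since $\kappa\le\eta$. The imbalance falls by $\zeta$ and the loss rises by at most $\kappa\zeta^2/(1-\zeta)$. This is a disqualification whenever $\gamma<(1-\zeta)\gamma^\star$. \qed

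\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\subsection{Approximating the frontier}

\begin{lemma}\label{lem:net}
Let $0<\rho\le\delta\le1$, with $1/\delta$ a power of two. From frontier queries one can compute a convex, non-increasing function $\psi\ge\varphi$, piecewise linear where it is finite, with the following property. Let $G=\{t\in\delta\mathbb Z\cap[-1,1]:\psi(t)<\infty\}$. For every $h\in K$ there is $t_h\in G$ with
\begin{equation}\label{eq:net}
I(h)\le t_h\le I(h)+2\delta,\qquad \psi(t_h)\le L(h)+\rho .
\end{equation}
The number of queries and of linear pieces is $O(1/\sqrt\delta)$ if $\rho=\delta$, and $O(\sqrt{\ln(1+1/\rho)/\delta})$ in general.
\end{lemma}

\begin{proof}
We bisect recursively, starting from $[-1,1]$. To process an interval $[x,x+\ell]$, evaluate $\varphi$ at $x$, $x+\ell$ and $x+2\ell$. If $\varphi(x)<\infty$, set
\[
s=\frac{\varphi(x)-\varphi(x+\ell)}\ell,\qquad s^+=\frac{\varphi(x+\ell)-\varphi(x+2\ell)}\ell,
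\]
so that $s\ge s^+\ge0$. The interval is a \emph{leaf} if $\ell=\delta$, or if $\varphi(x+\ell)=\infty$, or if
\begin{equation}\label{eq:flat}
\varphi(x)<\infty\quad\text{and}\quad \ell(s-s^+)\le\delta s+\rho .
\end{equation}
Otherwise we split it and process both halves. The \emph{knots} are the feasible endpoints of leaves. Let $\psi$ interpolate $\varphi$ linearly between knots, equal $\infty$ to the left of the first knot, and equal $\varphi(1)$ to the right of $1$. It is convex and non-increasing, and $\psi\ge\varphi$.

\emph{Approximation.} We claim that $\psi(t+\delta)\le\varphi(t)+\rho$ for every feasible $t\in[-1,1]$. Let $[x,x+\ell]$ be a leaf containing $t$; its right endpoint is a knot. If $t+\delta\ge x+\ell$, then $\psi(t+\delta)\le\varphi(x+\ell)\le\varphi(t)$. Otherwise $\ell>\delta$, so \eqref{eq:flat} holds. Convexity gives $\varphi(t)\ge\varphi(x+\ell)+s^+(x+\ell-t)$, and therefore
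\[
\psi(t+\delta)-\varphi(t)\le(s-s^+)(x+\ell-t)-\delta s\le\rho .
\]
This proves the claim, and \eqref{eq:net} follows with $t_h=\min\{1,\delta\lceil I(h)/\delta\rceil+\delta\}$.

\emph{Number of queries.} It suffices to count split intervals. At each width $\ell>\delta$, at most one of them has an infeasible left endpoint, for a total of $O(1+\log(1/\delta))$. Let $n_\ell\le2/\ell$ be the number of the others. Put $\lambda=\rho/\delta$. Each of them violates \eqref{eq:flat}, so
\[
s^++\lambda<(1-\delta/\ell)(s+\lambda)\le e^{-\delta/\ell}(s+\lambda).
\]
Number these intervals from right to left, and let $s_i$ and $s_i^+$ be their slopes. By convexity $s_i^+\ge s_{i-1}$, and so $s_i+\lambda\ge\lambda e^{i\delta/\ell}$ by induction. The finite values of $\varphi$ lie in $[0,1]$, so $\sum_i\ell s_i\le1$. Hence
\begin{equation}\label{eq:count}
\sum_{i=1}^{n_\ell}\big(e^{i\delta/\ell}-1\big)\le\frac1{\lambda\ell}.
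\end{equation}
Suppose $\rho=\delta$. The inequalities $e^z-1\ge z^3/6$ and $\sum_{i\le n}i^3\ge n^4/4$ give $n_\ell^4\le24\ell^2/\delta^3$. Summing two geometric series over the dyadic widths,
\[
\sum_\ell n_\ell\le\sum_{\ell\le\sqrt\delta}3\ell^{1/2}\delta^{-3/4}+\sum_{\ell>\sqrt\delta}\frac2\ell=O(1/\sqrt\delta).
\]
For general $\rho$, the last term of \eqref{eq:count} gives $n_\ell\le(\ell/\delta)\ln(1+1/\rho)$. Splitting the sum at $\ell=\sqrt{\delta/\ln(1+1/\rho)}$ gives the second bound.
\end{proof}

\subsection{The algorithm}\label{app:algorithm}

Choose $\delta\in(\eps/16,\eps/8]$ with $1/\delta$ a power of two, and set $\rho=\delta$.
\begin{enumerate}
\item Compute $h_1=\PF(1)$. If it is balanced, return it. Otherwise $I(h_1)>0$.
\item Compute $\psi$ and $G$ by Lemma~\ref{lem:net}. Say that $t\in G$ \emph{passes} if
\begin{equation}\label{eq:test}
t-t'\le2\delta+g_\beta\big(\psi(t')-\psi(t)+\rho\big)\qquad\text{for all }t'\in G .
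\end{equation}
\item Let $\hat t$ be the maximum of $0$ and the largest passing level. Compute $\PF(\hat t)$, rebalance it if its imbalance is not positive, and return the result $\hat h$.
\end{enumerate}
The smallest element of $G$ passes, so $\hat t$ is defined and feasible. Also $L(\hat h)\le\varphi(\hat t)$. An output in Step 1 satisfies both guarantees, so we consider an output in Step 3.

\emph{Fairness.} A rebalanced output is fair. Otherwise $0<I(\hat h)\le\hat t$, so $\hat t$ passes. For any $h'\in K$, we combine \eqref{eq:net}, \eqref{eq:test} and $\psi(\hat t)\ge L(\hat h)$ to get
\begin{equation}\label{eq:sound}
I(\hat h)-I(h')\le\hat t-t_{h'}+2\delta\le4\delta+g_\beta\big(L(h')-L(\hat h)+2\rho\big).
\end{equation}
The right-hand side is at most $g_\alpha(L(h')-L(\hat h))$, which proves (i).

\emph{Accuracy.} Let $h\in K$ be $(\beta,\gamma)$-fair. We show that $I(h)\le\hat t$, which gives $L(\hat h)\le\varphi(\hat t)\le L(h)$ and hence (ii). We may assume $I(h)>0$. For each $t'\in G$ there is $h'\in K$ with $I(h')\le t'$ and $L(h')\le\psi(t')$. Since $h'$ does not disqualify $h$,
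\[
t_h-t'\le2\delta+I(h)-I(h')\le2\delta+g_\beta\big(L(h')-L(h)\big)\le2\delta+g_\beta\big(\psi(t')-\psi(t_h)+\rho\big).
\]
So $t_h$ passes, and $I(h)\le t_h\le\hat t$.

\emph{Running time.} Suppose $t$ passes and $t-\delta\in G$. For $t'\in G$ with $t'<t-\delta$, convexity gives $\psi(t')-\psi(t-\delta)\ge\psi(t'+\delta)-\psi(t)$. Thus \eqref{eq:test} for $(t,t'+\delta)$ implies \eqref{eq:test} for $(t-\delta,t')$. For $t'\ge t-\delta$ the latter inequality is trivial. Hence the passing levels form an initial segment of $G$. Binary search finds the largest with $O(\log(1/\eps))$ tests, each taking $O(1/\eps)$ operations and no queries.

\emph{Convex scaling.} Skip Lemma~\ref{lem:net} and take $\psi=\varphi$, which also satisfies \eqref{eq:net}, querying its values on demand. Binary search finds $\min G$. If $f$ is convex, then so is $t'\mapsto t'+g_\beta(\varphi(t')-\varphi(t)+\rho)$. Its minimum over $G$ can be found by binary search on successive differences. Each test then takes $O(\log(1/\eps))$ queries, for a total of $O(\log^2(1/\eps))$. \qed

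\medskip
\emph{Remark.} For separate slacks $(\alpha_1,\alpha_2)$ with $\eps\le\alpha_1$ and the scaling \eqref{eq:sqrt}, replace $g_\beta(u)$ by $\alpha_1-\eps+f(\max\{0,u+\alpha_2\})$ and take $\rho=\min\{\delta,\eta\eps^2/(16\gamma)\}$. The accuracy argument is unchanged, so $\hat h$ competes with all classifiers that are fair with slacks $(\alpha_1-\eps,\alpha_2)$. Since $f$ is subadditive and $4\delta+f(2\rho)\le\eps$, inequality \eqref{eq:sound} shows that $\hat h$ is fair with slacks $(\alpha_1,\alpha_2)$. The number of queries is given by the general case of Lemma~\ref{lem:net}.

\subsection{Non-convex benchmarks}\label{app:benchmark}

We first show that $\Delta(\cH)$ need not determine the answer for the benchmark $\cH$. Take four examples: a positive one in $T$, a positive one in $S$, and two negative ones. Use the squared loss and \eqref{eq:sqrt} with $\gamma=1/4$, so that $f(u)=\sqrt{2u}$. Let
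\[
a=(\tfrac34,\tfrac14,\tfrac14,\tfrac14),\qquad p=(\tfrac12,\tfrac12,1,0),\qquad p'=(\tfrac12,\tfrac12,0,1),\qquad m=\tfrac12(p+p').
\]
The classes $\{a,p,p'\}$ and $\{a,p,p',m\}$ have the same convex hull. Its unique most accurate member is $a$, because $a-y$ is orthogonal to $p-a$ and $p'-a$. Each of $p,p',m$ lowers the imbalance by $1/2$, at a cost of $3/16$, $3/16$ and $1/16$ respectively. So $a$ is $\gamma$-fair w.r.t.\ the first class and must be returned. It is not $(0.01,\gamma)$-fair w.r.t.\ the second.

\begin{proposition}
Suppose $f$ is concave. With $O(1/\sqrt\eps)$ frontier queries to $\Delta(\cH)$ and to the lotteries over $\cH$, one can find $\hat h\in\Delta(\cH)$ that is $(\alpha,\gamma)$-fair w.r.t.\ $\cH$ and at least as accurate as every $h\in\Delta(\cH)$ that is $(\beta,\gamma)$-fair w.r.t.\ $\cH$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:net} also to the lotteries, obtaining $\psi'$ and $G'$. In \eqref{eq:test}, use $t'\in G'$ and $\psi'(t')$, and test every $t\in G$. The level $\min G$ still passes, since it is at most $\min_K I+2\delta$. The fairness and accuracy arguments now prove both guarantees with the lotteries as benchmark. It remains to show that if $h$ is $(\beta,\gamma)$-fair w.r.t.\ $\cH$, then some member of $K$ with loss at most $v=L(h)$ is $(\beta,\gamma)$-fair w.r.t.\ all lotteries.

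This is immediate if $h$ is balanced, so by symmetry assume $I(h)>0$. Let $q$ minimize $I$ over the members of $K$ with loss at most $v$. If $I(q)\le0$, take a balanced classifier between $q$ and $h$. Otherwise it suffices to show that every lottery $\pi$ satisfies
\begin{equation}\label{eq:lottery}
I(q)-I(\pi)\le g_\beta(L(\pi)-v).
\end{equation}
If $L(\pi)\le v$, the average classifier of $\pi$ has loss at most $v$, so the left-hand side is not positive. If all members of $\pi$ have loss above $v$, then \eqref{eq:lottery} follows from the fairness of $h$, the bound $I(q)\le I(h)$, and the concavity of $g_\beta$ on $[0,\infty)$. Any other lottery is a mixture of a lottery with loss exactly $v$ and one whose members all have loss above $v$. Concavity on $[0,\infty)$ then gives \eqref{eq:lottery} again.
\end{proof}

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}

The first inequality holds because $g_\beta\le g_\alpha$. For the second we may assume $I(h_1)>0$. Write $\eps=\alpha-\beta$ and $f(u)=C\sqrt u$, where $C^2=2\gamma/\eta$.

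Call a feasible level $t\in[0,1]$ \emph{$\alpha$-good} if $t=0$, or if $t-t'\le g_\alpha(\varphi(t')-\varphi(t))$ for all feasible $t'$. If $t$ is $\alpha$-good, then $\PF(t)$, rebalanced if necessary, is $(\alpha,\gamma)$-fair. Conversely, if $h$ is $(\alpha,\gamma)$-fair, then $t=\max\{0,I(h)\}$ satisfies $\varphi(t)\le L(h)$, and comparing $h$ with each $\PF(t')$ shows that $t$ is $\alpha$-good. Thus $\OPT_\alpha$ is the infimum of $\varphi$ over the $\alpha$-good levels, and likewise for $\beta$.

Let $t$ be $\alpha$-good, and let $s\in[0,t]$ be feasible but not $\beta$-good. We claim that
\begin{equation}\label{eq:lip}
\lambda:=\varphi(s)-\varphi(t)\le(1+4/C^2)\,\eps .
\end{equation}
Let $t'<s$ witness that $s$ is not $\beta$-good. Put $d=s-t'$, $u=\varphi(t')-\varphi(s)$ and $R=\sqrt{u+\beta}$. Then $\beta+CR<d\le2$, and convexity gives $\lambda\le(t-s)u/d$. If $u=0$, then $\lambda=0$. Otherwise $R>0$ and $u/d\le R/C$. Since $t$ is $\alpha$-good,
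\[
d+(t-s)\le\alpha+C\sqrt{R^2+\lambda+\eps}\le\alpha+CR+\frac{C(\lambda+\eps)}{2R}.
\]
Subtracting $d>\beta+CR$ and multiplying by $R/C$ gives
\[
\lambda\le\frac RC\,(t-s)\le\frac{R\eps}C+\frac{\lambda+\eps}2 .
\]
So $\lambda\le(1+2R/C)\eps$, and \eqref{eq:lip} follows from $R<2/C$.

The smallest feasible level in $[0,1]$ is $\beta$-good. Let $s_0$ be the supremum of the $\beta$-good levels in $[0,t]$. By continuity, $\OPT_\beta\le\varphi(s_0)$. Either $s_0=t$, or \eqref{eq:lip} applies to every $s\in(s_0,t]$. In both cases $\varphi(s_0)\le\varphi(t)+(1+2\eta/\gamma)\eps$. Taking the infimum over $t$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We prove a statement that also covers many groups. The feature vectors are distinct, so every vector in $[0,1]^D$ is a classifier. Let $\one_-$ be the indicator of the negative examples and $\nu>0$ their mass. For an ordered pair of groups $j$, write $I_j(h)=\ip{w_j}h$ as before. Note that $\ip{w_j}{\one_-}=\ip{w_j}y=0$.

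\begin{proposition}\label{prop:lower}
Let $L$ be the squared loss. Let $J$ be a set of ordered pairs of groups, $U$ a set of positive examples, and $b>\kappa>0$. Assume that:
\begin{enumerate}[(a)]
\item $\kappa\|w_j\|^2=1$ and $\kappa\|w_j\|_\infty\le1$ for $j\in J$, and $\kappa|\ip{w_j}{w_{j'}}|\le3/4$ for distinct $j,j'\in J$;
\item $I_j(\one_U)=1$ for $j\in J$, and $\one_U$ is balanced on every pair that does not occur in $J$ in either order;
\item the pairs in $J$ use the scaling function $f(u)=\sqrt{u/b}$.
\end{enumerate}
Then the conclusion of Theorem~\ref{thm:lower} holds with the bound $c|J|/\sqrt\eps$, where $c$ and $\alpha_0$ depend only on $b,\kappa,\nu$.
\end{proposition}

Theorem~\ref{thm:lower} is the case $|J|=1$, $U=T^+$ and $b=\eta/(2\gamma)$. There the condition $b>\kappa$ is exactly $\gamma<\gamma^\star$. The rest of this section proves the proposition.

\subsection{The construction}

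Set $\sigma=b-\kappa$ and $\Lambda=2+4b+16b/\sigma$. Let $r\in(0,1)$ be sufficiently small in terms of $b,\kappa,\nu$, and let $\alpha_0=r^3$, so that $\beta,\eps\le r^3$. Constants in $O(\cdot)$ depend only on $b,\kappa,\nu$, and not on $r$.

For $d\in[r,2r]$, let $t=t(d)$ be the positive solution of
\begin{equation}\label{eq:t}
\nu(t+t^2)=2\kappa rd-\kappa d^2+b(d-\beta)^2-\beta-\Lambda\eps .
\end{equation}
The right-hand side equals $2\kappa rd+\sigma d^2+O(r^3)$, so it is positive and $t=O(r^2)$. Differentiating \eqref{eq:t} shows that the derivative of $t(d)$ is $O(r)$. For small $r$ we therefore have
\begin{equation}\label{eq:tlip}
\nu\,(t(d)-t(d'))^2\le\tfrac\sigma2(d-d')^2\qquad\text{for all }d,d'\in[r,2r].
\end{equation}
Define $a=\frac12+r\one_U$ and the \emph{challengers}
\[
p_{j,d}=a-d\kappa w_j+t(d)\one_-,\qquad j\in J,\quad d\in[r,2r]\cap\big(r+\sqrt{8\Lambda\eps/\sigma}\;\mathbb Z\big).
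\]
For small $r$ they take values in $[0,1]$. By (a) they are distinct, and their number $N$ is at least $|J|\,r\sqrt{\sigma/(8\Lambda\eps)}$. Let $K_0$ be the convex hull of $a$ and all midpoints of two distinct challengers. For a challenger $p$, let $K_p$ be the convex hull of $K_0$ and $p$. Every $h\in K_0$ can be written as
\begin{equation}\label{eq:weights}
h=(1-\mu)a+\sum_p\mu_p\,p,\qquad \mu=\sum_p\mu_p\le1,\qquad0\le\mu_p\le\mu/2 .
\end{equation}

We use three kinds of affine functions, all vanishing at $a$:
\[
x(h)=2\ip{a-y}{h-a},\qquad d_j(h)=I_j(a)-I_j(h),\qquad\theta(h)=\ip{\one_-}{h-a}/\nu .
\]
Since $w_j$ and $\one_-$ are orthogonal, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
L(h)-L(a)=x(h)+\|h-a\|^2\ge x(h)+\kappa d_j(h)^2+\nu\theta(h)^2 .
\end{equation}
For $p=p_{j,d}$ we have $\theta(p)=t(d)$ and $d_j(p)=d$, while $|d_{j'}(p)|\le3d/4$ for $j'\in J\setminus\{j\}$. Moreover $\ip{a-y}{w_j}=r$ and $\ip{a-y}{\one_-}=\nu/2$. Together with \eqref{eq:t}, these give
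\begin{equation}\label{eq:challenger}
x(p)=\nu t(d)-2\kappa rd=\sigma d^2+O(r^3)\ge\tfrac12\sigma r^2,\qquad
L(p)-L(a)=b(d-\beta)^2-\beta-\Lambda\eps .
\end{equation}

\subsection{Three properties}

\begin{lemma}\label{lem:safe}
The classifier $a$ is $(\beta,\gamma)$-fair w.r.t.\ $K_0$.
\end{lemma}

\begin{proof}
By (b), the ordered pairs on which $a$ has positive imbalance are those in $J$. Fix $j\in J$ and define
\[
B(h,h')=\frac{x(h)+x(h')}2+\kappa d_j(h)d_j(h')+\nu\theta(h)\theta(h')+\beta-b\,(d_j(h)-\beta)(d_j(h')-\beta).
\]
This function is symmetric, and affine in each argument. If $B(h,h)\ge0$, then \eqref{eq:bessel} gives $L(h)-L(a)+\beta\ge b(d_j(h)-\beta)^2$, so $h$ does not disqualify $a$ on the pair $j$.

For small $r$ we have $B(a,a)=\beta-b\beta^2\ge0$, and $B(a,p)=x(p)/2+O(r^3)\ge0$ for every challenger $p$. Now let $p=p_{i,d}$ and $p'=p_{i',d'}$.
\begin{itemize}
\item If $i=i'=j$ and $d=d'$, then $B(p,p)=-\Lambda\eps$ by \eqref{eq:t}.
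\item If $i=i'=j$ and $d\ne d'$, then \eqref{eq:tlip} and the spacing of the values $d$ give
\[
B(p,p')=-\Lambda\eps+\tfrac12\big[\sigma(d-d')^2-\nu(t(d)-t(d'))^2\big]\ge-\Lambda\eps+\tfrac\sigma4(d-d')^2\ge\Lambda\eps .
\]
\item Otherwise $d_j(p)d_j(p')\le\frac34dd'$, and so, for small $r$,
\[
B(p,p')=\tfrac\sigma2(d^2+d'^2)-\sigma d_j(p)d_j(p')+O(r^3)\ge\tfrac\sigma4r^2-O(r^3)\ge\Lambda\eps .
\]
\end{itemize}
For $h$ as in \eqref{eq:weights} we have $\sum_p\mu_p^2\le\mu^2/2$. Expanding $B$ in both arguments gives
\[
B(h,h)\ge\Lambda\eps\Big(\mu^2-2\sum_p\mu_p^2\Big)\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:decisive}
If $h\in K_0$ and $L(h)\le L(a)+\eps$, then every challenger $(\alpha,\gamma)$-disqualifies $h$.
\end{lemma}

\begin{proof}
By \eqref{eq:weights}--\eqref{eq:challenger}, $\eps\ge L(h)-L(a)\ge x(h)\ge\mu\sigma r^2/2\ge0$. Hence, for every $j\in J$,
\[
|d_j(h)|\le2r\mu\le\frac{4\eps}{\sigma r}=O(r^2).
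\]
In particular $I_j(h)=r-d_j(h)>0$. Let $p=p_{j,d}$ and $z=d-\beta\le2r$. Then
\[
I_j(h)-I_j(p)-\alpha\ge z-\Big(1+\frac4{\sigma r}\Big)\eps>0 .
\]
Squaring and using \eqref{eq:challenger},
\[
b\,(I_j(h)-I_j(p)-\alpha)^2\ge bz^2-\Big(4br+\frac{16b}\sigma\Big)\eps>bz^2-(\Lambda-1)\eps=L(p)-L(a)+\alpha .
\]
The last expression is at least $\max\{0,L(p)-L(h)+\alpha\}$, because $L(p)$ and $L(h)$ are both at least $L(a)$.
\end{proof}

\begin{lemma}\label{lem:one}
For any convex function $F$, at most one challenger $p$ satisfies $\inf_{K_p}F<\inf_{K_0}F$.
\end{lemma}

\begin{proof}
Suppose that $p\ne p'$ both do. Then $F<\inf_{K_0}F$ at two points $q=(1-s)h+sp$ and $q'=(1-s')h'+s'p'$, where $h,h'\in K_0$ and $s,s'>0$. The mixture $(s'q+sq')/(s+s')$ gives equal weight to $p$ and $p'$, so it lies in $K_0$. By convexity its value is below $\inf_{K_0}F$, a contradiction.
\end{proof}

\subsection{Counting queries}

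Fix an oracle for $K_0$. Let the oracle for $K_p$ give the same answer whenever the two infima agree. (For frontier queries this is automatic, since the squared loss has a unique minimizer on a convex set.)

Suppose the algorithm makes at most $Q$ queries, and fix random coins for which it succeeds on $K_0$. By Lemma~\ref{lem:safe}, its output has loss at most $L(a)+\eps$. By Lemma~\ref{lem:decisive}, this output is wrong for every $K_p$. By Lemma~\ref{lem:one}, there are at least $N-Q$ challengers $p$ for which the run on $K_p$ is identical to the run on $K_0$. Averaging over the coins and a uniformly random $p$, the failure probability on $K_p$ is at least $\frac23(1-Q/N)$. This must be at most $1/3$, so $Q\ge N/2$. This proves Proposition~\ref{prop:lower}. \qed

\section{Proof of Theorem \ref{thm:multi}}\label{app:multi}

\subsection{Reduction to a one-dimensional search}

Choose $\delta$ as in Appendix~\ref{app:algorithm}. For each ordered pair $j$, apply Lemma~\ref{lem:net} with $\rho=\delta$ to $I_j$ alone, obtaining $\psi_j$ and $G_j$. This takes $O(k^2/\sqrt\eps)$ queries in all. Let $f_j$ and $g_{j,\beta}$ be the functions of the pair $j$, and define
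\[
M_j(v)=\inf_{h'\in K}\big[I_j(h')+g_{j,\beta}(L(h')-v)\big],\qquad
\widetilde M_j(v)=\inf_t\big[t+g_{j,\beta}(\psi_j(t)-v)\big].
\]
Here $t$ ranges over $G_j$ in general, and over the interval $[\min G_j,1]$ when the scaling functions are concave. Both functions are non-increasing in $v$. A classifier $h$ is $(\beta,\gamma)$-fair exactly when $I_j(h)\le\max\{0,M_j(L(h))\}$ for all $j$. Lemma~\ref{lem:net} gives
\begin{equation}\label{eq:M}
M_j(v)\le\widetilde M_j(v)\le2\delta+M_j(v-\delta).
\end{equation}
Put $m_j(v)=\max\{0,\widetilde M_j(v-\delta)\}$ and
\[
\Phi(v)=\min\{L(h):h\in K,\ I_j(h)\le m_j(v)\text{ for all }j\}.
\]
The function $\Phi$ is non-decreasing, and one frontier query evaluates it. Call $v$ a \emph{solution} if $\Phi(v)\le v$, and a \emph{grid solution} if also $v\in\delta\mathbb Z\cap[0,1]$.

\begin{lemma}
A grid solution exists. Let $\hat v$ be a solution that is no larger than any grid solution, and let $\hat h$ attain $\Phi(\hat v)$. Then $\hat h$ is $(\alpha,\gamma)$-fair and $L(\hat h)\le\OPT_\beta$.
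\end{lemma}

\begin{proof}
Let $h\in K$ be $(\beta,\gamma)$-fair and let $v=\delta\lceil L(h)/\delta\rceil$. Since $v-\delta\le L(h)$, \eqref{eq:M} gives $I_j(h)\le m_j(v)$ for all $j$. So $\Phi(v)\le L(h)\le v$, and $v$ is a grid solution. It follows that $L(\hat h)=\Phi(\hat v)\le\Phi(v)\le L(h)$.

If $I_j(\hat h)>0$, then \eqref{eq:M} and $L(\hat h)\le\hat v$ give, for every $h'\in K$,
\[
I_j(\hat h)\le\widetilde M_j(\hat v-\delta)\le2\delta+M_j(L(\hat h)-2\delta)\le I_j(h')+g_{j,\alpha}(L(h')-L(\hat h)).\qedhere
\]
\end{proof}

Evaluating $\Phi$ on the whole grid proves the first bound in (i).

\subsection{Concave scaling}

Let $W_j$ be the set of values of $\psi_j$ at its knots, so that $|W_j|=O(1/\sqrt\eps)$. For $u\ge\min W_j$, put $\tau_j(u)=\min\{t:\psi_j(t)\le u\}$. This function is continuous and non-increasing. It is affine between consecutive points of $W_j$ and constant after the last. With $z=v-\beta$,
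\begin{align*}
\widetilde M_j(v)&=\beta+\inf_{u\ge\min W_j}\big[\tau_j(u)+f_j(\max\{0,u-z\})\big]\\
&=\beta+\min\Big\{\tau_j(z)+f_j(0),\ \min_{u\in W_j,\ u>z}\big[\tau_j(u)+f_j(u-z)\big]\Big\},
\end{align*}
where the first term is omitted if $z<\min W_j$. To see the second equality, note that the expression being minimized is non-increasing for $u\le z$. For $u\ge z$ it is concave between consecutive points of $\{z\}\cup W_j$, and non-decreasing after the last.

The points of $W_j$ cut the $z$-axis into $|W_j|+1$ intervals, each open on the right. On each, $\widetilde M_j$ is the minimum of a fixed finite family of continuous concave functions. Cut once more where the monotone function $\widetilde M_j$ stops being positive. This shows that $m_j$ is continuous and concave on each of at most $|W_j|+2$ intervals. The common refinement over all $j$ divides the grid into $O(k^2/\sqrt\eps)$ blocks, which can be computed without further queries. If $[v_1,v_2]$ is the span of a block, then
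\[
Z=\{(h,v)\in K\times[v_1,v_2]:I_j(h)\le m_j(v)\text{ for all }j\}
\]
is compact and convex. In particular, $\Phi$ is convex on $[v_1,v_2]$.

With frontier queries, we use three binary searches in each block. The first finds the initial segment on which $\Phi$ is finite. The second minimizes the convex sequence $\Phi(v)-v$ on that segment. If the minimum is not positive, the third finds the first grid solution. This costs $O(\log(1/\eps))$ queries per block.

With convex queries, one query per block suffices. The function
\[
F(h)=\min\{v:(h,v)\in Z,\ L(h)\le v\}
\]
is convex and lower semicontinuous, and its minimum over $K$ is the smallest solution in $[v_1,v_2]$, if there is one. In either case we take $\hat v$ to be the smallest solution found. This proves (i).

\subsection{The lower bound}

Choose $n$ with $2^n>k$. The positive examples are two copies $U$ and $V$ of $\mathbb F_2^n$, and there are $2^{n+1}$ negative examples, so $\nu=1/2$. Take $\lceil k/2\rceil$ groups of the form $\{x\in U:\xi\cdot x=1\}$, for distinct nonzero vectors $\xi$, and $\lfloor k/2\rfloor$ such groups in $V$. Every group has mass $1/8$, and two groups on the same side intersect in mass $1/16$.

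Let $J$ consist of the pairs $(T,S)$ with $T\subseteq U$ and $S\subseteq V$. Then $|J|=\lfloor k^2/4\rfloor$ and $w_j=8(\one_T-\one_S)$. We have $\|w_j\|^2=16$, and $\ip{w_j}{w_{j'}}\in\{8,12\}$ for $j\ne j'$. So Proposition~\ref{prop:lower} applies with $\kappa=1/16$ and $b=1/(16\gamma)>\kappa$.

It remains to check that the hard classes can be made to meet our standing assumption, that each contains a $(\beta,\gamma)$-fair classifier. To this end, add the constant classifier $\mathbf 0$ to the generators of $K_0$, and hence of every $K_p$. Since $\ip{a-y}{a}=r^2/4$, we have $x(\mathbf 0)=-r^2/2$, which is not of the sign we need; we therefore add instead the classifier $e=\frac12+r\one_-$, which is constant on the positive examples and so is also balanced on every pair. It satisfies
\[
x(e)=\tfrac34r-\tfrac12r^2,\qquad d_j(e)=r\quad(j\in J),\qquad\theta(e)=r .
\]
Thus $B(e,q)=\frac12(x(e)+x(q))+O(r^2)\ge0$ whenever $q$ is $a$, $e$ or a challenger, and the proof of Lemma~\ref{lem:safe} only acquires non-negative terms. Also $x(e)\ge\sigma r^2/2$ and $|d_j(e)|\le2r$, so the proof of Lemma~\ref{lem:decisive} holds with the weight of $e$ included in $\mu$. Lemma~\ref{lem:one} and the counting argument are unchanged. This proves (ii). \qed

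\end{document}
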